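# Threshold Gates Can Check Saturated Attention: A Short Proof of the $\mathsf{TC}^0$ Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Circuit complexity is a standard tool for bounding what transformers can compute. Merrill, Sabharwal, and Smith (2022) proved that saturated transformers over floats, with arbitrary size-preserving internal functions, recognize only languages in $\mathsf{TC}^0$. Their proof and its successors simulate the transformer one operation at a time, using subcircuits for comparison, summation, and division. We prove the same theorem without these subcircuits. An attention head at a given position has only polynomially many possible outcomes, and each outcome can be *checked* by a constant number of equations that threshold gates test directly. The proof is a single induction and relies on no outside results. A short additional argument shows that depth $L+1$ suffices for a transformer with $L$ layers.

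## 1 Introduction

One way to understand transformers (Vaswani et al., 2017) is to ask which formal languages they can recognize. The answer depends on the form of attention. With *hard* attention, where each head reads one position, transformers cannot recognize parity (Hahn, 2020) and are confined to $\mathsf{AC}^0$ (Hao et al., 2022). With *saturated* attention, also called average-hard attention, each head averages all positions of maximal score, which lets it count. The main theorem of Merrill et al. (2022) limits this extra power: over floats, saturated transformers stay within $\mathsf{TC}^0$.

Their proof has two stages. It first bounds every value by $O(\log n)$ bits on inputs of length $n$. It then builds a circuit on binary numbers for each operation in a layer.

Later work on related models keeps this design (see the survey of Kolaitis and Sengupta, 2026). Merrill and Sabharwal (2023) give a compact simulation for heads that normalize scores by their sum. They assume logarithmic precision and combine lookup tables with a separately constructed circuit for adding $n$ floats. Strobl (2023) treats saturated heads in that framework, with subcircuits for scoring, maximum, equality, selection, summation, and division. Chiang (2025) treats standard saturated transformers in exact rational arithmetic. His argument is brief because it invokes known $\mathsf{TC}^0$ algorithms, including the iterated multiplication of Hesse et al. (2002). These three papers restrict the internal functions and in return obtain uniform circuits.

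We prove the original theorem, in its full generality, by a more direct route. The circuit has one node for each statement "position $i$ holds vector $y$", so no number is ever written in binary. To advance one layer, it tries every possibility for the query, the top score, the number of ties, and the sum of the tied vectors. For a fixed possibility, scoring, division, and the activation function are all evaluated while the circuit is being wired. The gates only have to count. Table 1 shows what this removes.

| Step | Merrill et al. (2022) | This paper |
|---|---|---|
| Scores and masking | lookup circuits | no gates |
| Maximum score | all-pairs comparison, then selection | one equation |
| Number and sum of ties | circuits for largest denominator, rescaling, iterated addition (cited), and reduction | $m+1$ equations |
| Division | integer multiplication and division circuits | no gates |
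| Activation | lookup circuit | one $\vee$ gate per value |
| Size of values | separate lemma and induction | part of the same induction |

*Table 1: The two proofs compared. Here $m$ is the dimension of the transformer. Each equation costs two threshold gates per possibility tried.*

## 2 Roadmap

§3 and §4 recall the transformer model and threshold circuits, and contain only definitions. §5 contains the whole proof, followed by a discussion of which ideas come from earlier work. §6, which the main theorem does not need, compresses the circuit to depth $L+1$.

## 3 Definitions and Notation

We use the model of Merrill et al. (2022). The input is a string $w\in\Sigma^n$ over a finite alphabet. We write $[P]$ for $1$ if $P$ holds and $0$ otherwise. The constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ depend only on the transformer.

### 3.1 Datatypes

**Floats.** A float is a binary string encoding a sign, a numerator $p$, and a denominator $q$ that is a power of $2$. Its *size* is its length, $2\max(|p|,|q|)+1$, where $|p|$ is the number of bits in $p$. The set of floats is $\mathbb F$. A tuple with a fixed number of entries has size within a constant factor of its longest entry.

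Sums and products are exact and are returned in lowest terms, with a fixed sign for zero. The resulting string is therefore determined by its numerical value. Division by a positive integer $k$ means multiplication by the approximate reciprocal

$$\rho(k)=\frac{\lfloor 2^{|k|}/k\rfloor}{2^{|k|}},$$

whose numerator and denominator are at most $2k$.

**Size Preservation.** A function $f$ on binary strings is *size-preserving* if there is a constant $c$ with $|f(x)|\le c|x|$ for all sufficiently long $x$. Such a function maps arguments of size $O(\log n)$ to results of size $O(\log n)$. It need not be computable.

### 3.2 Transformers

**Definition 1 (Saturated transformer).** A saturated transformer over $\mathbb F$ with $L$ layers, $H$ heads, and dimension $m$ consists of the following size-preserving functions, for $1\le\ell\le L$ and $1\le h\le H$:

1. an embedding function $\phi:\Sigma\times\mathbb N\to\mathbb F^m$, with positions written in binary;
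2. scoring functions $s_{\ell,h}:\mathbb F^m\times\mathbb F^m\to\mathbb F$;
3. activation functions $f_\ell:(\mathbb F^m)^{H+1}\to\mathbb F^m$.

On input $w$, it computes a vector $v_{\ell,i}$ for each layer $\ell$ and position $i$.

**Embedding Layer.** $v_{0,i}=\phi(w_i,i)$.

**Attention Head.** Given layer $\ell$, let $M_{h,i}$ be the set of positions $j$ that maximize $s_{\ell+1,h}(v_{\ell,i},v_{\ell,j})$. Each of them gets weight $\rho(|M_{h,i}|)$ and all other positions get weight $0$. Since sums and products are exact, the head returns

$$b_{h,i}=\rho(|M_{h,i}|)\sum_{j\in M_{h,i}}v_{\ell,j}.\tag{1}$$

**Activation Block.** $v_{\ell+1,i}=f_{\ell+1}(v_{\ell,i},b_{1,i},\dots,b_{H,i})$.

Scores are compared as numbers. The statement $v_{\ell,i}=y$ means equality of strings, so the internal functions may depend on how a number is written.

### 3.3 Language Recognition

**Definition 2.** A transformer *recognizes* $\mathcal L\subseteq\Sigma^*$ if there are $W\in\mathbb F^m$ and $\beta\in\mathbb F$ such that $w\in\mathcal L$ exactly when $W\cdot v_{L,1}+\beta>0$. The class of languages recognized by saturated transformers over $\mathbb F$ is $\mathsf{AHAT}(\mathbb F)$.

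## 4 Circuit Complexity

**Circuits.** A *threshold circuit* is an acyclic network whose leaves are the bits $[w_i=\sigma]$ and their negations. Its gates are $\wedge$, $\vee$, $\theta_{\ge c}$, and $\theta_{\le c}$, all with unbounded fan-in. The last two test whether the number of incoming wires carrying $1$ is at least, or at most, the integer $c$. The *size* of a circuit counts both gates and wires. Its *depth* is the largest number of gates on a path.

As usual, a gate may receive several wires from the same node. Forbidding this would at most double the depth, since a one-input $\vee$ gate can be placed on each wire.

**Definition 3.** $\mathsf{TC}^0$ is the class of languages recognized by families of threshold circuits, one for each input length $n$, of size $\mathrm{poly}(n)$ and depth $O(1)$.

**Uniformity.** As in the original theorem, the families are non-uniform: the circuit for each length only has to exist. Lengths $0$ and $1$ need at most one gate, so we assume $n\ge2$.

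## 5 Threshold Circuit Simulation

The simulation uses one gadget.

**Lemma 1.** *Let $x_1,\dots,x_n$ be functions of the input with values in a finite set $V$, and suppose a circuit computes $[x_j=y]$ for all $j$ and all $y\in V$. For any $g:V\to\{-B,\dots,B\}$ and any integer $c$, the condition*

$$\sum_{j=1}^n g(x_j)=c$$

*is the conjunction of two threshold gates, each with at most $2Bn|V|$ wires from those nodes.*

*Proof.* Give each gate $g(y)+B$ wires from the node $[x_j=y]$, for every $j$ and $y$. Exactly $\sum_j g(x_j)+nB$ of these wires carry $1$. Take the gates to be $\theta_{\ge c+nB}$ and $\theta_{\le c+nB}$. ∎

**Theorem 1** (Merrill et al., 2022). $\mathsf{AHAT}(\mathbb F)\subseteq\mathsf{TC}^0$.

*Proof.* Fix a transformer and a length $n$. Let $V_\ell$ be the set of vectors that occur in layer $\ell$, at any position, on any input of length $n$. We show by induction on $\ell$ that:

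* **(a)** every vector in $V_\ell$ has size $O(\log n)$, and hence $|V_\ell|\le\mathrm{poly}(n)$;
* **(b)** a threshold circuit of size $\mathrm{poly}(n)$ and depth $3\ell+1$ computes $[v_{\ell,i}=y]$ for all $i$ and all $y\in V_\ell$.

The theorem then follows by taking the $\vee$ of $[v_{L,1}=y]$ over all $y\in V_L$ with $W\cdot y+\beta>0$.

**Base Case.** Claim (a) holds because $\phi$ is size-preserving. For (b), the bit $[v_{0,i}=y]$ is the $\vee$ of the leaves $[w_i=\sigma]$ with $\phi(\sigma,i)=y$.

**Inductive Case.** Write $V,v_j,s_h,f$ for $V_\ell,v_{\ell,j},s_{\ell+1,h},f_{\ell+1}$. By (a), all numerators and denominators in $V$ are at most $\mathrm{poly}(n)$. The denominators are powers of $2$, so they all divide the largest one, $D$. Thus for each $y\in V$, the vector $Dy$ has integer entries of magnitude at most $\mathrm{poly}(n)$.

Define the *record* of position $i$ to be $r_i=\big(u,(t_h,k_h,S_h)_{h=1}^H\big)$, where

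$$u=v_i,\qquad t_h=\max_j s_h(v_i,v_j),\qquad k_h=|M_{h,i}|,\qquad S_h=\sum_{j\in M_{h,i}}Dv_j .$$

Let $R$ be the set of records that occur at any position, on any input of length $n$.

*There are few records.* There are $|V|$ choices for $u$, at most $|V|^2$ for each $t_h$, at most $n$ for each $k_h$, and $\mathrm{poly}(n)$ for each entry of $S_h$. Since $H$ and $m$ are constants, $|R|\le\mathrm{poly}(n)$.

*The record determines the next vector.* By (1), we have $v_{\ell+1,i}=F(r_i)$, where

$$F(r)=f\big(u,\ \rho(k_1)S_1/D,\ \dots,\ \rho(k_H)S_H/D\big).$$

The last $H$ arguments, written in lowest terms, have numerators and denominators at most $\mathrm{poly}(n)$. So all arguments have size $O(\log n)$, and so does $F(r)$. This proves (a) for layer $\ell+1$.

*Each record can be checked.* Fix a position $i$ and a candidate $r=\big(u,(t_h,k_h,S_h)_h\big)\in R$. Then $r_i=r$ if and only if $v_i=u$ and, for every $h$,

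$$
\begin{aligned}
\sum_{j=1}^n\,[s_h(u,v_j)>t_h]&=0,\\
\sum_{j=1}^n\,[s_h(u,v_j)=t_h]&=k_h,\\
\sum_{j=1}^n\,[s_h(u,v_j)=t_h]\,Dv_j&=S_h.
\end{aligned}\tag{2}
$$

The true record satisfies these conditions by definition. Conversely, the first equation says that no score exceeds $t_h$. Since $k_h\ge1$, the second says that some score equals $t_h$. So $t_h$ is the maximum, the positions attaining it form $M_{h,i}$, and the last two equations say that $k_h$ and $S_h$ are correct.

Because $r$ is fixed, the $j$th summand in each equation is a fixed function of $v_j$ alone. Read coordinate by coordinate, (2) therefore gives $H(m+2)$ conditions of the form in Lemma 1, with $B\le\mathrm{poly}(n)$. Hence $[r_i=r]$ is the $\wedge$ of $[v_i=u]$ and $2H(m+2)$ threshold gates. Finally,

$$[v_{\ell+1,i}=y]=\bigvee_{r\in R:\ F(r)=y}[r_i=r].\tag{3}$$

Over all $i$, $r$, and $y$, this adds three levels and $\mathrm{poly}(n)$ gates and wires, which proves (b). ∎

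### 5.1 Discussion

The proof uses the restriction to floats in one place, to obtain a small common denominator $D$. Over the rationals, the least common denominator can be exponentially large, which is what the universality construction of Merrill et al. (2022) exploits. The proof never uses size preservation of the scoring functions. They could take values in any totally ordered set.

Several ingredients are borrowed:

* Claim (a), and the use of the largest denominator to prove it, are due to Merrill et al. (2022).
* Hao et al. (2022) describe an activation by the arguments that produced it, and evaluate arbitrary functions by table lookup. Our records and equation (3) follow that idea.
* Case analysis over the possible values of a query or score is familiar from translations into logic of transformers with finitely many activation values (Chiang et al., 2023; Yang et al., 2024, 2025, 2026).
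* Lemma 1 is the classical device of turning small integer weights into repeated wires (cf. Chandra et al., 1984; Hajnal et al., 1993).

The simplification comes from fixing the whole record in advance and checking it with (2). Maximizing, counting, and summing become three instances of one test, and every other operation is absorbed into the wiring.

## 6 How Deep Must the Circuit Be?

The circuit above has depth $3L+2$, but only $L$ of its levels do any counting. Two standard devices remove the others. A disjunction of mutually exclusive equality tests is a linear combination of threshold gates (cf. Hajnal et al., 1993), and several linear equations can be merged into one (cf. Hansen and Podolskii, 2010). We prove what we need.

Call a function of the input a *$d$-sum* if it equals $c_0+\sum_a c_az_a$, where the $z_a$ are nodes of depth at most $d$ in a polynomial-size threshold circuit, and the coefficients are integers of total magnitude $\mathrm{poly}(n)$. An integer combination of $d$-sums, with coefficients of total magnitude $\mathrm{poly}(n)$, is again a $d$-sum. Whenever we treat a family of $d$-sums, one polynomial bounds the whole family.

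**Lemma 2.** *If $X$ is a $d$-sum, then $[X\ge0]$ has a polynomial-size threshold circuit of depth $d+1$. If $X_1,\dots,X_K$ are $d$-sums and $K$ is constant, then $[X_1=\dots=X_K=0]$ is a $(d+1)$-sum.*

*Proof.* We may assume that each node $z$ has a complement $\bar z$ of the same depth. This is because leaves come with negations, $\wedge$ and $\vee$ are special threshold gates, and $\theta_{\ge c}$ and $\theta_{\le c-1}$ are complementary. Substituting $-z=\bar z-1$ makes the coefficients of all nodes in $X$ nonnegative. One threshold gate with repeated wires then computes $[X\ge0]$.

For the second claim, choose an integer $Q\le\mathrm{poly}(n)$ that exceeds every $|X_a|$ on every input. Then $X=\sum_{a=1}^K Q^{a-1}X_a$ is a $d$-sum. It vanishes exactly when all $X_a$ do, since if $X=0$, the first nonzero $X_a$ would be divisible by $Q$. Now use $[X=0]=[X\ge0]+[-X\ge0]-1$. ∎

**Theorem 2.** *A language recognized by an $L$-layer saturated transformer over $\mathbb F$ has threshold circuits of polynomial size and depth $L+1$.*

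*Proof.* We keep the notation of Theorem 1 and show by induction that each $[v_{\ell,i}=y]$ is an $\ell$-sum.

**Base Case.** The bit $[v_{0,i}=y]$ is the sum of the leaves $[w_i=\sigma]$ with $\phi(\sigma,i)=y$.

**Inductive Case.** Each coordinate of a left-hand side in (2) has the form

$$\sum_j g(v_j)=\sum_j\sum_{y\in V}g(y)\,[v_j=y]$$

with $|g|\le\mathrm{poly}(n)$, so it is an $\ell$-sum. Including the condition $[v_i=u]-1=0$, the test $r_i=r$ asks that $H(m+2)+1$ many $\ell$-sums vanish. By Lemma 2, $[r_i=r]$ is an $(\ell+1)$-sum. A position has only one record, so the disjunction in (3) is an ordinary sum. This completes the induction.

The bit $A=[w\in\mathcal L]$ is the sum of $[v_{L,1}=y]$ over the accepting $y\in V_L$, so it is an $L$-sum. By Lemma 2, $A=[A-1\ge0]$ has depth $L+1$. ∎

### 6.1 Discussion

The bound is tight for $L=1$. Take $\Sigma=\{0,1\}$, $\phi(w_i,i)=(w_i,1)$, and one head with constant scores. The head returns $\big(\rho(n)\sum_i w_i,\ \rho(n)\big)$, and $\rho(n)>0$. Let the activation function report whether the first coordinate is an odd multiple of the second. Its output has constant size, so it is size-preserving. This transformer recognizes parity, which no single threshold gate computes for $n\ge2$.

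For comparison, Merrill and Sabharwal (2023) obtain depth $3+(9+2d_\oplus)L$ for their attention model, where $d_\oplus$ is the depth of a circuit that adds $n$ floats. Yang et al. (2025) prove a depth-preserving correspondence between fixed-precision transformers and a counting logic. Theorem 2 gives an upper bound of that kind when the precision grows with $n$.

## 7 Conclusion

Saturated transformers over floats lie in $\mathsf{TC}^0$ because each position has polynomially many possible records, and each record can be verified by counting. This argument needs no circuits for binary arithmetic, and it leads to one level of threshold gates per layer, plus one for the output. We leave open whether depth $L+1$ is necessary for every $L$.

## References

Ashok K. Chandra, Larry Stockmeyer, and Uzi Vishkin. 1984. Constant depth reducibility. *SIAM Journal on Computing*, 13(2):423–439.

David Chiang. 2025. Transformers in uniform $\mathsf{TC}^0$. *Transactions on Machine Learning Research*. arXiv:2409.13629.

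David Chiang, Peter Cholak, and Anand Pillay. 2023. Tighter bounds on the expressivity of transformer encoders. In *Proceedings of ICML*, pages 5544–5562.

Michael Hahn. 2020. Theoretical limitations of self-attention in neural sequence models. *Transactions of the Association for Computational Linguistics*, 8:156–171.

András Hajnal, Wolfgang Maass, Pavel Pudlák, Márió Szegedy, and György Turán. 1993. Threshold circuits of bounded depth. *Journal of Computer and System Sciences*, 46:129–154.

Kristoffer Arnsfelt Hansen and Vladimir V. Podolskii. 2010. Exact threshold circuits. In *Proceedings of the IEEE Conference on Computational Complexity*.

Yiding Hao, Dana Angluin, and Robert Frank. 2022. Formal language recognition by hard attention transformers: Perspectives from circuit complexity. *Transactions of the Association for Computational Linguistics*, 10:800–810.

William Hesse, Eric Allender, and David A. Mix Barrington. 2002. Uniform constant-depth threshold circuits for division and iterated multiplication. *Journal of Computer and System Sciences*, 65(4):695–716.

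Phokion G. Kolaitis and Rik Sengupta. 2026. On the expressive power of transformers. arXiv:2608.12671.

William Merrill and Ashish Sabharwal. 2023. The parallelism tradeoff: Limitations of log-precision transformers. *Transactions of the Association for Computational Linguistics*, 11:531–545.

William Merrill, Ashish Sabharwal, and Noah A. Smith. 2022. Saturated transformers are constant-depth threshold circuits. *Transactions of the Association for Computational Linguistics*, 10:843–856. arXiv:2106.16213.

Lena Strobl. 2023. Average-hard attention transformers are constant-depth uniform threshold circuits. arXiv:2308.03212.

Ashish Vaswani, Noam Shazeer, Niki Parmar, Jakob Uszkoreit, Llion Jones, Aidan N. Gomez, Łukasz Kaiser, and Illia Polosukhin. 2017. Attention is all you need. In *Advances in Neural Information Processing Systems 30*.

Andy Yang, Pascal Bergsträßer, Georg Zetzsche, David Chiang, and Anthony W. Lin. 2026. Length generalization bounds for transformers. arXiv:2603.02238.

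Andy Yang, Michaël Cadilhac, and David Chiang. 2025. Knee-deep in C-RASP: A transformer depth hierarchy. arXiv:2506.16055.

Andy Yang, David Chiang, and Dana Angluin. 2024. Masked hard-attention transformers recognize exactly the star-free languages. In *Advances in Neural Information Processing Systems 37*.
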